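\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\G}{\mathcal{G}}
\newcommand{\tG}{\widetilde{G}}
\newcommand{\Desc}{\textnormal{\textsc{Descend}}}

\begin{document}

\title{Monotone approximation of the maximal solution of $Ax+F(x)=\lambda x$ in quasi-polynomial time for nonconvex componentwise polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $Ax+F(x)=\lambda x$, where $A$ is a Stieltjes matrix or any other Z-matrix of order $n$, and $F$ acts componentwise by polynomials that vanish to second order at $0$ and have positive leading coefficients. Neither convexity nor uniqueness is assumed. Let $q(\lambda)$ be the maximal nonnegative solution. For rational data we construct a monotone multilevel iteration that returns $x$ with $q(\lambda)\le x\le q(\lambda+\epsilon)+\epsilon(1,\dots,1)^T$ in $N^{O(\log n)}$ bit operations, where $N$ bounds the degrees and the binary length of the data, including $\epsilon$. For an irreducible Stieltjes matrix, the threshold in $\lambda$ for the existence of a positive solution is obtained to accuracy $\epsilon$ within the same bound. In contrast, Newton-like iterations that majorize the derivative along each step can need $\Omega(\epsilon^{-1/2})$ steps, already for $n=2$ and degree $O(\log(1/\epsilon))$.

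\vspace{2mm}\noindent\textbf{Keywords}: eigen-problem, Stieltjes matrix, maximal solution, monotone iteration, nonlinear elimination, complexity
\end{abstract}

\section{Introduction}
We begin with notation. Inequalities, absolute values, maxima and minima of vectors and matrices are taken entrywise. We put $e=(1,\dots,1)^T$ and write $\odot$ for the entrywise product. A Z-matrix has no positive entry off the diagonal, and a Stieltjes matrix is a symmetric positive definite Z-matrix. A continuous path in $\mathbb{R}^n$ is \emph{descending} if all its components are nonincreasing.

Our subject is the eigen-problem
\begin{equation}\label{eq0}
Ax+F(x)=\lambda x,\qquad F(x)=(f_1(x_1),\dots,f_n(x_n))^T,
\end{equation}
where $A$ is a Z-matrix of order $n\ge2$ and
\begin{equation}\label{growth}
\lim_{t\to0}f_i(t)/t=0,\qquad \lim_{t\to\infty}f_i(t)/t=\infty .
\end{equation}
The choice $f_i(t)=t^3$ gives the discretized Gross--Pitaevskii equation. Models with competing attraction and repulsion lead to nonconvex functions such as $f_i(t)=t^5-t^3$.

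Let $A$ be an irreducible Stieltjes matrix with smallest eigenvalue $\mu$. Choi, Koltracht and McKenna \cite{choi2001} proved that \eqref{growth} yields a positive solution for every $\lambda>\mu$, and that it is unique if each $f_i(t)/t$ is strictly increasing. Monotone convergence was proved for Newton's method in \cite{choi2002}, and by Guo \cite{guo} for a variant that reuses the derivative, under the assumption $f_i''>0$. The existence theory thus covers much more than these algorithms do.

Under \eqref{growth} alone there may be many positive solutions, also for $\lambda<\mu$. There is still a \emph{maximal} nonnegative solution $q(\lambda)$, and for irreducible $A$ a positive solution exists exactly when $q(\lambda)\ne0$. The method of upper and lower solutions \cite{amann,sattinger} converges to $q(\lambda)$, and accelerated versions converge quadratically under additional hypotheses \cite{pao,wang}. In the worst case, however, these methods need a number of steps exponential in the number of digits required. General methods of real algebraic geometry \cite{bpr} are exponential in $n$ instead.

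Complexity bounds for Newton's method are known for fixed point equations given by polynomials with nonnegative coefficients \cite{ekl,sey}, where all the curvature has one sign. For a general monotone map on a grid, \emph{some} fixed point can now be found in quasi-polynomial time \cite{tarski}. This does not locate $q(\lambda)$, because $0$ always solves \eqref{eq0}. Finding the \emph{greatest} fixed point of a monotone map given by a circuit is NP-hard even in one dimension \cite[Proposition 2.1]{epry}.

We show that for \eqref{eq0} both exponentials can be avoided. Let the $f_i$ be polynomials satisfying \eqref{growth}. Let $A$, $\lambda$, the coefficients and a tolerance $\epsilon\in(0,1)$ be rational, and let $N$ bound their total binary length and the degrees. Theorem \ref{main} gives a deterministic iteration, decreasing through upper solutions, that finds $x$ with
\begin{equation}\label{goal}
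q(\lambda)\le x\le q(\lambda+\epsilon)+\epsilon e
\end{equation}
in $N^{O(\log n)}$ bit operations. No convexity, uniqueness or nonsingularity of the derivative is required. The shift of $\lambda$ in \eqref{goal} is a backward error, which is natural because $q$ can jump. The constants in the exponent are large, so this is a complexity result and not a practical solver. We know of no earlier bound for this problem that is subexponential in both the dimension and the number of digits.

The method eliminates a fixed fraction of the unknowns and calls itself on the rest. Nonlinear elimination is classical \cite{lrw}. The removal of a large diagonally dominant block is borrowed from linear solvers \cite{klpss} and is related to the paving of nonnegative matrices \cite{bhkw}. Two further facts make the recursion work here. First, the Z-sign pattern extends to a complex neighbourhood, and in this form it survives elimination (Lemma \ref{coarse}). Second, the frozen derivative has to be renewed only polynomially often on each level, although it is not monotone along the iteration (Lemma \ref{count}). The proof of the second fact adapts P\'olya's factorization of differential operators \cite{polya}.

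Section 2 describes the method and Section 3 analyzes it. Section 4 proves the lower bound for Newton-like iterations, and Section 5 concludes.

\section{A monotone multilevel method}
Put
\begin{equation}\label{eigeq}
\G(x)=Ax+F(x)-\lambda x .
\end{equation}
A vector $x\ge0$ is an \emph{upper solution} if $\G(x)\ge0$ and a \emph{lower solution} if $\G(x)\le0$. The usual monotone methods start from an upper solution and take steps
\begin{equation}\label{like}
x_{k+1}=x_k-(A+D_k-\lambda I)^{-1}\G(x_k),
\end{equation}
where $D_k$ is diagonal, the inverse is nonnegative, and $D_k\ge F'(x)$ on the segment from $x_k$ to $x_{k+1}$. We replace these straight steps by curved ones, which are computed recursively within the following class.

Let $\mathbb{D}^m=\{x\in\mathbb{C}^m:\|x\|_\infty<1\}$. A holomorphic map $G:\mathbb{D}^m\to\mathbb{C}^m$ is \emph{admissible} if it is real at real points and
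\[
\|G(x)\|_\infty\le1,\qquad G(0)\ge0,\qquad \operatorname{Re}\partial_jG_i(x)\le0\quad(i\ne j,\ x\in\mathbb{D}^m).
\]
The algorithm accesses $G$ only through approximate values at points with rational real and imaginary parts.

The precision is set by a power of two $L\ge\max(m,L_0)$. Here $L_0$ is an absolute constant, chosen so large that the numerical inequalities below hold. Put
\[
r=L^{-3},\qquad \eta=L^{-2},\qquad \theta=L^{-6},\qquad \gamma=2^{-2L},\qquad \delta=2^{-4L}.
\]
The \emph{grid} consists of the integer multiples of $\delta^2$. For a function of one complex variable let $\|g\|=\max_{|t|\le1/4}|g(t)|$. For a real polynomial $g$ with $g(t)>0$, let $\rho(g,t)$ be the largest power of two $\rho\le r$ such that
\begin{equation}\label{radius}
\sum_{k\ge1}\frac{|g^{(k)}(t)|}{k!}\,\rho^k\le\frac{\eta}{4}\,g(t).
\end{equation}

The following procedure moves downwards from $0$ and keeps $G$ almost nonnegative. It reports \emph{exit} after travelling a distance $r$, or \emph{stop} at a point where $G\le0$.

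\medskip\noindent\textbf{The Procedure $\Desc(G,L)$}

\smallskip\noindent
Let $\tG_i(x)=G_i(x)-\gamma\sum_{j\ne i}x_j$. For $i\ne j$ compute $b_{ij}$ within $\delta$ of $-\partial_j\tG_i(0)$, and put $b_{ii}=0$. Set $a=0$. For $s=0,1,\dots$, perform the following cycle with $\sigma=8s\delta$.

\begin{enumerate}
\item \emph{Jacobi step.} Let $h_i(t)$ be the value of $\tG_i$ at $a$ with $a_i$ replaced by $t$. Compute a rational polynomial $\hat h_i$ of degree at most $3L$ with $\|\hat h_i-h_i\|\le\delta$ and $\|\hat h_i'-h_i'\|\le\delta$. Consider
\begin{equation}\label{root}
\hat h_i(t)-\gamma t+\sigma+2\delta,\qquad -r\le t\le a_i .
\end{equation}
If it has no root for some $i$, replace this $a_i$ by $-r$ and return $a$ with \emph{exit}. Otherwise let $\tau_i$ be its largest root, rounded up to the grid.

\item \emph{Freezing the derivative.} Put $g_i=\hat h_i'$, $d_i=g_i(\tau_i)$, $\rho_i=\rho(g_i,\tau_i)$ and
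\begin{gather*}
H_i(z)=\frac{\tG_i(\tau+\rho\odot z)-\gamma\tau_i+\sigma+4\delta}{d_i\rho_i},\\
P_{ij}=\frac{b_{ij}\rho_j}{d_i\rho_i},\qquad
v_i=\frac{\delta+\sum_jb_{ij}(a_j-\tau_j)}{d_i\rho_i}.
\end{gather*}

\item \emph{Relaxation.} For $0\le u\le e$ let $\mathcal{R}(u)$ be the result of $4L+1$ applications of
\begin{equation}\label{relax}
u\mapsto\max\bigl(u,\min(e,(v+Pu)/4)\bigr).
\end{equation}
Put $u^*=\mathcal{R}(0)$. If $e^Tu^*\ge2^{-8}$, go to Step 5.

\item \emph{Coarse correction.} Put $w^T=\sum_{k=0}^{4L-1}e^T(P/8)^k$. Split the indices into sets $E$ and $C$ with
\begin{equation}\label{split}
|E|\ge m/128,\qquad \sum_{i\in E}w_iP_{ij}\le w_j/4\quad(j\in E).
\end{equation}
For $\xi\in\mathbb{D}^{|C|}$ let $Z_j(\xi)=\xi_j/(64mw_j)$, $j\in C$. Let $Z_E(\xi)$ be the limit of
\begin{equation}\label{chord}
z_E\mapsto z_E-H_E(z_E,Z_C(\xi)),
\end{equation}
started at $0$, and put $K(\xi)=H_C(Z(\xi))/16$. Call $\Desc(K,8L)$ and let $\xi$ be its result. If $C$ is empty, omit the call and treat it as a \emph{stop}. Compute a rational $u$ with $-Z(\xi)\le u\le-Z(\xi)+\delta^2e$.

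After a \emph{stop}, round $\tau-\rho\odot u$ down to the grid and return it with \emph{stop}. After an \emph{exit}, put $u^*=\mathcal{R}(u)$.

\item \emph{Update.} Replace $a$ by $\tau-\rho\odot u^*$, rounded down to the grid. If $\|a\|_\infty\ge r$, return $a$ with \emph{exit}.
\end{enumerate}

The outer iteration applies to a wider class than \eqref{eigeq}. A polynomial map $\G:\mathbb{R}^n\to\mathbb{R}^n$ is a \emph{Z-polynomial map} if $\G(0)\le0$ and every monomial of $\G_i$ that contains a variable other than $x_i$ has a nonpositive coefficient. Let its degree be at most $N$.

\medskip\noindent\textbf{The Multilevel Method}

\smallskip\noindent
Take $x_0>0$ and $\nu>0$ with $\G(x_0)\ge\nu e$. With $M$ and $L$ as in the proof of Theorem \ref{general}, put $\nu_k=\nu-kM2^{-L}$ and, for $k=0,1,\dots$,
\begin{align}
G^{(k)}(\xi)&=M^{-1}\Bigl(\G\bigl(x_k+\tfrac1{2N}\,x_k\odot\xi\bigr)-\nu_ke\Bigr),\label{outa}\\
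x_{k+1}&=x_k+\tfrac1{2N}\,x_k\odot\Desc(G^{(k)},L).\label{outb}
\end{align}
Return $x_{k+1}$ at the first \emph{stop}.

\section{Convergence Analysis}
We start from two standard lemmas. The first contains the existence theorem and the sweeping principle of the method of upper and lower solutions \cite{amann,sattinger}.

\begin{lemma}\label{sweep}
Let $\G$ be a Z-polynomial map, $x_0>0$ and $\G(x_0)>0$.
\begin{itemize}
\item[(a)] $\G$ has a largest zero $q$ in $[0,x_0]$, and $q$ dominates every lower solution in this box.
\item[(b)] If a continuous path starts at $x_0$ and $\G>0$ along it, then $x>q$ along it.
\end{itemize}
\end{lemma}
\begin{proof}
For large $c$, the map $x\mapsto x-\G(x)/c$ is order preserving and sends the box into itself, so Tarski's theorem gives (a). If $x\ge q$ and $x_i=q_i$, then $\G_i(x)\le\G_i(q)=0$. The path contains no such point, which gives (b).
\end{proof}

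For \eqref{eigeq}, choose $\beta>0$ with $\G(te)>0$ for all $t\ge\beta$. If $y$ is a lower solution with largest component $y_i$, then $\G_i(y_ie)\le\G_i(y)\le0$, so $y<\beta e$. Hence the zero obtained from $x_0=\beta e$ is the maximal solution $q(\lambda)$, and it dominates all lower solutions. In particular $q(\lambda)$ is nondecreasing in $\lambda$. If $A$ is irreducible, it is either zero or positive.

The second lemma records the Schwarz lemma for a half-plane, applied on complex lines through $0$, and Markov's inequality, applied $k$ times.

\begin{lemma}\label{classic}
\begin{itemize}
\item[(a)] If $\phi$ is holomorphic on $\mathbb{D}^m$, $\operatorname{Re}\phi>0$ and $\phi(0)$ is real, then $|\phi(x)-\phi(0)|\le2\phi(0)\|x\|_\infty/(1-\|x\|_\infty)$.
\item[(b)] If a real polynomial $g$ of degree at most $J$ satisfies $|g|\le c$ on an interval of length $\ell$, then $|g^{(k)}|\le c\,(2J^2/\ell)^k$ there.
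\end{itemize}
\end{lemma}

Let $G$ be admissible. Then $|\tG_i|\le2$ and $\operatorname{Re}(-\partial_j\tG_i)\ge\gamma$ for $i\neq j$, so $b_{ij}\ge\gamma/2$. Lemma \ref{classic}(a) gives $|\partial_j\tG_i|\le4b_{ij}$ for $\|x\|_\infty\le1/2$. The same lemma and Cauchy's estimate then give, for $i\ne j$,
\begin{align}
|\partial_j\tG_i(x)+b_{ij}|&\le\eta b_{ij} &&(\|x\|_\infty\le3r),\label{off}\\
|\partial_i\partial_j\tG_i(x)|&\le16b_{ij} &&(\|x\|_\infty\le1/4).\label{mixed}
\end{align}
All first derivatives of $\tG$ are bounded by $8/3$ for $\|x\|_\infty\le1/4$. In particular, moving each coordinate by at most $\delta^2$ changes each $\tG_i$ by at most $\delta$.

If $\|g\|\le3$ and $|t|\le1/8$, then $|g^{(k)}(t)|/k!\le3\cdot8^k$, and the left side of \eqref{radius} is at most $48\rho$. For such $g$ and $t$,
\begin{equation}\label{rholow}
g(t)\ge\gamma/2\quad\Longrightarrow\quad\rho(g,t)\ge2^{-3L}.
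\end{equation}

The next lemma will bound the number of cycles. The polynomial $g_i$ changes between cycles, so its zeros may move. The hypothesis \eqref{kick} says that it changes slowly wherever its current value is small.

\begin{lemma}\label{count}
Let $0\ge t_0>\dots>t_T\ge-r$, and let $g_0,\dots,g_T$ be real polynomials of degree at most $J=3L$ with $\|g_s\|\le3$, $g_s(t_s)\ge\gamma/2$ and
\begin{equation}\label{kick}
\|g_{s+1}-g_s\|\le32\,(t_s-t_{s+1})\max_{[t_{s+1},t_s]}|g_s|\qquad(s<T).
\end{equation}
Then $t_s-t_{s+1}\ge\theta\rho(g_s,t_s)$ holds for at most $L^{15}$ indices $s$.
\end{lemma}
\begin{proof}
Let $t_s^*$ be a point where the maximum in \eqref{kick} is attained. Let $t$ run from $t_0$ down to $t_T$, and keep a current polynomial $g$. It starts as $g_0$ and is switched from $g_s$ to $g_{s+1}$ at $t_s^*$. Switches at the same point are made in order, so each pair $(g_s,t_s)$ occurs. Put
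\[
y_k=8^{-k}g^{(k)}(t)/k!,\qquad k=0,\dots,J .
\]
Between switches $dy/dt=Sy$, where $S_{k,k+1}=8(k+1)$ and all other entries of $S$ vanish. A switch replaces $y$ by $y+y_0c$ for a vector $c$ with $\|c\|_\infty\le32(t_s-t_{s+1})$, by \eqref{kick} and Cauchy's estimate. This is multiplication by a lower triangular matrix with positive diagonal. Thus $y=W\bar y$, where $\bar y$ is the initial vector and $W$ is the product of these matrices and of the propagators between switches. We have
\[
\|W-I\|_\infty\le\exp((8J+32)r)-1\le1/8 .
\]

The leading principal minors of $W$ are therefore positive. Write $W=XY$ with $X$ lower triangular with positive diagonal and $Y$ unit upper triangular. By uniqueness, a switch does not change $Y$. Between switches,
\[
Y'Y^{-1}=X^{-1}SX-X^{-1}X' .
\]
The left side is strictly upper triangular. The right side vanishes above the first superdiagonal, and its $(k,k+1)$ entry is $\alpha_k=8(k+1)X_{k+1,k+1}/X_{kk}>0$. Hence $\zeta=Y\bar y$ is continuous and piecewise smooth, with
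\[
\zeta_k'=\alpha_k\zeta_{k+1}\quad(k<J),\qquad \zeta_J'=0 .
\]
By the mean value theorem and downward induction, $\zeta_k$ changes sign at most $J-k$ times. So $[t_T,t_0]$ splits into at most $J$ intervals on which $\zeta_0$ is monotone. Moreover,
\begin{equation}\label{yz}
g(t)=W_{00}\,\zeta_0(t),\qquad 7/8\le W_{00}\le9/8 .
\end{equation}
The function $\psi=\log_2\max(|\zeta_0|,\gamma/4)$ takes values in $[-2L-2,2]$. Its total variation is thus at most $2J(2L+4)\le13L^2$.

Consider $s$ with $\rho=\rho(g_s,t_s)<r$, and put $I_s=[t_s-L^5\rho,t_s]$ and $d=g_s(t_s)$. We claim that if $I_s\subset[t_T,t_0]$, then $\psi$ has variation at least $1$ on $I_s$. Suppose not. Since $\zeta_0(t_s)\ge\gamma/4$, we get $|\zeta_0|\le2\zeta_0(t_s)$ on $I_s$. By \eqref{yz}, $|g(t)|\le3d$ while $t$ traverses $I_s$. By \eqref{kick}, the switches made meanwhile change $g$ by at most $96rd$ in norm. Hence $|g_s|\le4d$ on $I_s$, and Lemma \ref{classic}(b) gives
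\[
\sum_{k\ge1}\frac{|g_s^{(k)}(t_s)|}{k!}(2\rho)^k\le4d\bigl(\exp(36L^{-3})-1\bigr)\le\frac{\eta d}{4}.
\]
This contradicts the maximality of $\rho$ and proves the claim.

Now count the indices in the statement according to the value of $\rho$. At most $1/\theta=L^6$ of them have $\rho=r$. By \eqref{rholow} there are at most $3L$ other values. For a fixed one, the points $t_s$ are at least $\theta\rho$ apart, so no point lies in more than $L^{11}+1$ of the intervals $I_s$. An interval $I_s$ that is not contained in $[t_T,t_0]$ contains $t_T$. The total count is therefore at most
\[
L^6+3L(L^{11}+1)(13L^2+1)\le L^{15}.\qedhere
\]
\end{proof}

We turn to a single cycle. Define
\[
\Omega(c)=\{x\in[-3r,0]^m:\ \tG(x)\ge\gamma x-ce\}.
\]

\begin{lemma}\label{cycle}
Let $G$ be admissible, and suppose that a cycle starts at a grid point $a\in\Omega(\sigma)$ with $\|a\|_\infty<r$. Then the segment from $a$ to $\tau$, or to the point returned in Step 1, is descending and lies in $\Omega(\sigma+3\delta)$. If Step 1 does not return, the following hold, where $0\le u\le e$.
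\begin{itemize}
\item[(a)] $-3\delta\le h_i(\tau_i)-\gamma\tau_i+\sigma\le0$, $\|g_i\|\le3$, $d_i\ge\gamma/2$, $v_i\ge\delta$, and $P_{ij}\ge2^{-6L}$ for $i\ne j$.
\item[(b)] $0<H(0)\le4v$ and $H(-u)\ge\frac12(v+Pu)-2u$.
\item[(c)] If $z\in\mathbb{C}^m$, $|z|\le e$ and $v+P|z|\le9e$, then $|H'(z)-(I-P)|\le\eta(I+P)$.
\item[(d)] There is a descending path from $-u$ to $-\mathcal{R}(u)$ on which $H\ge\min(0,H(-u))$.
\item[(e)] If $\mathcal{R}(u)<e$, then $\mathcal{R}(u)\ge(P/4)^k\max(u,v/4)$ for $0\le k\le4L$.
\end{itemize}
\end{lemma}
\begin{proof}
The polynomial \eqref{root} is at least $\delta$ at $a_i$. It stays nonnegative down to its largest root, or down to $-r$ if there is none. On that range $h_i(t)\ge\gamma t-\sigma-3\delta$. Since $\tG_i(x)\ge h_i(x_i)$ for $x\le a$, the first assertion follows.

We have $\|g_i\|\le8/3+\delta\le3$, and so $|g_i'|\le24$ on $[-r,0]$. At the largest root of \eqref{root} its derivative is nonnegative, that is, $g_i\ge\gamma$. After rounding, $d_i\ge\gamma-24\delta^2\ge\gamma/2$, and the value of \eqref{root} at $\tau_i$ lies in $[0,\delta]$. Together with $d_i\rho_i\le1$ and \eqref{rholow}, this proves (a).

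By \eqref{radius}, for complex $t$,
\begin{equation}\label{diag}
|h_i'(t)-d_i|\le\eta d_i/4+\delta\le\eta d_i/2\qquad(|t-\tau_i|\le\rho_i).
\end{equation}
For $x=\tau-\rho\odot u$, \eqref{off} shows that $\tG_i(x)-h_i(x_i)$ lies between $1-\eta$ and $1+\eta$ times $\sum_jb_{ij}(a_j-\tau_j+\rho_ju_j)$. By \eqref{diag}, $h_i(x_i)\ge h_i(\tau_i)-2d_i\rho_iu_i$. By (a), $h_i(\tau_i)-\gamma\tau_i+\sigma+4\delta\in[\delta,4\delta]$. These three facts give (b).

The off-diagonal part of (c) is \eqref{off}. For $x=\tau+\rho\odot z$, \eqref{mixed} gives
\[
|\partial_i\tG_i(x)-h_i'(x_i)|\le16\sum_jb_{ij}|x_j-a_j|\le16d_i\rho_i(v+P|z|)_i\le144rd_i\le\eta d_i/2 .
\]
With \eqref{diag} this is the diagonal part.

For (d), let $u'$ be the image of $u$ under \eqref{relax}, and let $\tilde u$ run along the segment from $u$ to $u'$. If $u_i'>u_i$, then $\tilde u_i\le(v+P\tilde u)_i/4$, so $H_i(-\tilde u)\ge0$ by (b). If $u_i'=u_i$, then $H_i(-\tilde u)$ does not decrease. Concatenate these segments.

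Finally, if $\mathcal{R}(u)<e$, the truncation at $e$ has never acted. The first iterate is then at least $\max(u,v/4)$, and each later one dominates both its predecessor and $P/4$ times its predecessor. This gives (e).
\end{proof}

The next lemma shows that whenever relaxation makes little progress, a fixed fraction of the unknowns can be eliminated without leaving the admissible class.

\begin{lemma}\label{coarse}
In the setting of Lemma \ref{cycle}, suppose that Step 4 is reached.
\begin{itemize}
\item[(a)] A splitting \eqref{split} exists and can be found greedily.
\item[(b)] $Z$ is well defined and holomorphic, and $|Z|\le e/2$. On real points it is real and order preserving.
\item[(c)] There is a descending path from $0$ to $Z(0)$ on which $H\ge0$.
\item[(d)] $K$ is admissible.
\end{itemize}
\end{lemma}
\begin{proof}
Since $e^T\mathcal{R}(0)<2^{-8}$, Lemma \ref{cycle}(e) gives $e^T(P/4)^kv\le2^{-6}$ for $k\le4L$. Hence $w^Tv\le2^{-5}$. As $v\ge\delta e$, we also get $e^T(P/8)^{4L}\le e^T$. The identity $w^TP/8=w^T-e^T+e^T(P/8)^{4L}$ now gives
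\begin{equation}\label{weights}
w^TP\le8w^T,\qquad w^Tv\le1/32,\qquad e\le w\le2^{4L}e .
\end{equation}

(a) The matrix $Q_{ij}=w_iP_{ij}/w_j$ has zero diagonal, and its entries sum to at most $8m$. Colour the indices in order with $64$ colours. Give $j$ the colour that minimizes the sum of $Q_{ij}+Q_{ji}$ over the earlier $i$ of that colour. The entries with equally coloured indices then sum to at most $m/8$. For at least $m/2$ indices $j$, such entries in column $j$ sum to at most $1/4$. Let $E$ be a largest colour class among these indices.

(b) Use the norm $\|z\|_w=\sum_jw_j|z_j|$, also for subvectors. By \eqref{weights}, Lemma \ref{cycle}(c) applies on the ball $\|z\|_w\le1$. On this ball, \eqref{split} and \eqref{weights} give
\[
\|I-H'_{EE}\|_w\le\eta+\tfrac{1+\eta}{4}\le\tfrac13,\qquad \|H'_{EC}\|_w\le9,\qquad \|H'\|_w\le10 .
\]
Also $\|H(0)\|_w\le4w^Tv\le1/8$ and $\|Z_C\|_w\le1/64$. Thus \eqref{chord} is a contraction with factor $1/3$ on the ball $\|z_E\|_w\le1/2$, and its values have norm at most $\frac18+\frac9{64}+\frac16<0.44$. Its fixed point is a uniform limit of holomorphic functions of $\xi$ that are real at real points.

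Write $H'=\Lambda-\hat P$, where $\Lambda$ is the diagonal part. Then $\|\Lambda_E^{-1}\hat P_{EE}\|_w<1$. At real points $\Lambda$ has positive diagonal and $\hat P\ge0$, so $(H'_{EE})^{-1}\ge0$. The derivative of $Z_E$ with respect to $Z_C$ is $(H'_{EE})^{-1}\hat P_{EC}\ge0$.

(c) The same contraction argument solves $H_E(z_E,0)=(1-\omega)H_E(0)$ for $0\le\omega\le1$. The solution satisfies $dz_E/d\omega=-(H'_{EE})^{-1}H_E(0)\le0$. Along this path $H_E\ge0$, and $H_C$ does not decrease from $H_C(0)>0$.

(d) We have $K(0)\ge0$ by (c), and $\|K\|_\infty\le(1/8+10)/16<1$. For distinct $i,j\in C$, the derivative $-\partial_jK_i$ is a positive multiple of
\[
\hat P_{ij}+\hat P_{iE}(\Lambda_E-\hat P_{EE})^{-1}\hat P_{Ej}.
\]
The Neumann series writes this as a sum over walks from $i$ to $j$ with $k\ge0$ intermediate indices, all in $E$. The term of a walk is the product of its entries of $P$, times a complex factor. By Lemma \ref{cycle}(c), this factor is a product of $k+1$ numbers within $\eta$ of $1$ and $k$ reciprocals of such numbers. Since $\eta=L^{-2}$, its real part is at least $1/2$ for $k\le12L$. Its modulus is at most $2^k$ for $k\ge1$.

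By \eqref{split} and \eqref{weights}, the walks with $k\ge1$ intermediate indices have total weight
\[
P_{iE}P_{EE}^{k-1}P_{Ej}\le64\cdot4^{1-k}w_j/w_i\le2^{4L+8}\,4^{-k}.
\]
The walk with $k=0$ has weight $P_{ij}\ge2^{-6L}$. The real part of the whole sum is therefore at least
\[
2^{-6L-1}-\sum_{k>12L}2^{4L+8-k}=2^{-6L-1}-2^{8-8L}>0.\qedhere
\]
\end{proof}

These lemmas combine into a guarantee for the recursive procedure.

\begin{lemma}\label{descend}
Let $G$ be admissible. Then $\Desc(G,L)$ returns a grid point $a\in[-3r,0]^m$ with the following properties.
\begin{itemize}
\item[(a)] There is a descending path from $0$ to $a$ on which $G\ge-2^{-L}e$.
\item[(b)] After an exit, $\|a\|_\infty\ge r$. After a stop, $G(a)\le0$.
\item[(c)] The call uses $L^{O(\log 2m)}$ bit operations and evaluations of $G$. The evaluations are needed to $L^{O(1)}$ bits, at points with $L^{O(1)}$ bits.
\end{itemize}
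\end{lemma}
\begin{proof}
We prove (a) and (b) by induction on $m$. Since $|C|<m$, Lemma \ref{coarse}(d) allows us to use them for the call in Step 4. For $m=1$ there is no such call. On $[-3r,0]^m$ we have $G\le\tG\le G+m\gamma e$.

\emph{The path.} We show that a cycle starting in $\Omega(\sigma)$ follows a descending path in $\Omega(\sigma+8\delta)$. As $0\in\Omega(0)$, Lemma \ref{cycle} then applies to every cycle. That lemma covers Step 1. The remaining path satisfies $x\le\tau$, so it suffices to prove
\[
\tG(x)\ge\gamma\tau-(\sigma+c\delta)e
\]
with $c\le8$. The inequality $H\ge0$ is the case $c=4$. It holds on the path to $-\mathcal{R}(0)$, which is used if Step 4 is skipped, and on the path to $Z(0)$, which is used otherwise.

In Step 4, continue along the image under $Z$ of the path given by the recursive call. This image is descending, and on it $H_E=0$ and $H_C\ge-16\delta^2e$. So $c=5$ suffices. The move from $Z(\xi)$ to $-u$ raises $c$ to $6$, and $0\le u\le e$ by Lemma \ref{coarse}. Relaxation keeps this bound by Lemma \ref{cycle}(d). The final rounding raises $c$ to at most $7$. All these points are at least $-(2r+\delta^2)e$.

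\emph{The result.} The statement on exits is built into the procedure. At a stop we have $H(Z(\xi))\le0$, so $\tG\le-4\delta e$ at the corresponding point. The two roundings add at most $2\delta$. Hence $G(a)\le\tG(a)\le0$.

\emph{Progress.} Whenever Step 5 is reached,
\begin{equation}\label{progress}
\|u^*\|_\infty\ge\theta .
\end{equation}
This is clear if Step 4 was skipped or if some $u_i^*=1$. Otherwise the recursive call exited, so $w^Tu\ge(8L)^{-3}/(64m)$. By Lemma \ref{cycle}(e),
\[
w^Tu=\sum_{k<4L}2^{-k}e^T(P/4)^ku\le2e^Tu^* .
\]
Since $m\le L$, it follows that $\|u^*\|_\infty\ge2^{-16}L^{-5}\ge\theta$.

\emph{The number of cycles.} Fix $i$, and consider two consecutive cycles that get past Step 1. Write $a,h,g,t$ for $a,h_i,g_i,\tau_i$ in the first and $a^+,h^+,g^+,t^+$ in the second. Then $a^+\le a$ and $t^+\le a_i^+\le t$. Put $\Delta=\sum_jb_{ij}(a_j-a_j^+)$. By \eqref{off} and Lemma \ref{cycle}(a),
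\[
h(t^+)+\Delta/2\le h^+(t^+)\le\gamma t-\sigma-8\delta\le h(t)-5\delta .
\]
Since $\|h'-g\|\le\delta$, this implies
\[
\Delta/2+4\delta\le(t-t^+)\max_{[t^+,t]}|g| .
\]
In particular $t^+<t$. On the other hand, \eqref{mixed} gives $\|g^+-g\|\le16\Delta+2\delta$. Thus \eqref{kick} holds, and Lemma \ref{count} applies to each $i$ on every finite initial sequence of such cycles. By \eqref{progress}, each pair of consecutive cycles has an index $i$ with $t-t^+\ge\theta\rho(g,t)$. So there are at most $mL^{15}+2\le L^{17}$ cycles. The whole path lies in $\Omega(8L^{17}\delta)$, where
\[
G\ge-\bigl((m+1)\gamma+8L^{17}\delta\bigr)e\ge-2^{-L}e .
\]
This completes the proof of (a) and (b).

\emph{Cost.} By \eqref{split}, the recursion has depth $O(\log2m)$. The parameter at depth $\ell$ is $8^\ell L$, so the parameters of all levels sum to some $\bar L=L^{O(1)}$.

Consider one call, with its own parameter $L$. The numbers $b_{ij}$ and the polynomials $\hat h_i$ are rounded Taylor data of bounded holomorphic functions on the unit disc. Truncation at degree $3L$ causes an error $O(L4^{-3L})$ in $h_i$ and $h_i'$. The coefficients are found to $O(L)$ bits by the trapezoidal rule for Cauchy's integral on $|t|=1/2$, with $O(L)$ nodes. The $\tau_i$ are found by Sturm sequences and bisection. The entries of $P$ and $v$ have a common denominator of polynomial length, so $\mathcal{R}$, $w$ and $E$ can be computed exactly in polynomial time. Lengths do not grow from cycle to cycle, because $a$ stays on the grid.

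To evaluate $K$ within $2^{-b}$, perform $O(b+L)$ steps of \eqref{chord}. The scale factors $w_j$ and $1/(d_i\rho_i)$ are $2^{O(L)}$. It is therefore enough to round arguments and values of $G$ to $b+O(L)$ bits, and the rounded iterates stay in the ball because $0.44<1/2$. Hence all precisions are $O(\bar L)$, and an evaluation at depth $\ell$ costs $O(\bar L)$ evaluations at depth $\ell-1$ plus polynomial work. Each call makes at most $\bar L^{17}$ recursive calls. The total cost is $\bar L^{O(\log2m)}$, which is (c).
\end{proof}

We can now prove the convergence theorems. The first concerns the outer iteration.

\begin{theorem}\label{general}
Let $\G$ be a Z-polynomial map in $n\ge2$ variables, and let $x_0>0$ and $\nu>0$ satisfy $\G(x_0)\ge\nu e$. Suppose that these data are rational, and that $N$ bounds their binary length and the degree. Let $q$ be the largest zero of $\G$ in $[0,x_0]$. Then the method \eqref{outa}, \eqref{outb} generates $x_0\ge x_1\ge\dots>q$. After $N^{O(\log n)}$ bit operations it returns a vector $x>q$ with $0<\G(x)\le\nu e$.
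\end{theorem}
\begin{proof}
Choose an integer $M=2^{N^{O(1)}}$ that bounds all $|\G_i|+\nu$ and $|\partial_i\G_i|$ for complex $x$ with $\|x\|_\infty\le2\|x_0\|_\infty$. Choose a power of two $L\ge\max(n,L_0)$, $L=N^{O(1)}$, such that
\[
\bar kM2^{-L}\le\nu/2,\qquad\text{where }\ \bar k=1+\bigl\lceil2nNL^3\ln(2M\|x_0\|_\infty/\nu)\bigr\rceil .
\]

Suppose that $k<\bar k$, $0<x_k\le x_0$ and $\G(x_k)\ge\nu_ke$. For $i\ne j$, the polynomial $-\partial_j\G_i$ has nonnegative coefficients and degree less than $N$. For $\xi\in\mathbb{D}^n$, each component of $x_k+x_k\odot\xi/(2N)$ has argument at most $\pi/(4N)$ in modulus. So every monomial of $-\partial_j\G_i$ has nonnegative real part there, and $G^{(k)}$ is admissible. By Lemma \ref{descend}, $x_{k+1}$ is positive and is joined to $x_k$ by a descending path on which $\G\ge\nu_{k+1}e\ge\nu e/2$. This continues the induction, and Lemma \ref{sweep}(b) gives $x_{k+1}>q$.

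At a nonnegative vector with $i$th component zero, $\G_i\le0$. Hence every component of every iterate is at least $\nu/(2M)$. An exit multiplies the product of the components by at most $1-L^{-3}/(2N)$. So the first $\bar k$ calls cannot all exit. At a stop, $\G(x_{k+1})\le\nu_ke\le\nu e$. The iterates have polynomial length, and $G^{(k)}$ can be evaluated in polynomial time. The cost follows from Lemma \ref{descend}(c).
\end{proof}

For the eigen-problem, the small residual can be converted into a small change of $\lambda$. This is our main result.

\begin{theorem}\label{main}
Let $A$ be a Z-matrix of order $n\ge2$, let $f_1,\dots,f_n$ be polynomials satisfying \eqref{growth}, and let $\lambda\in\mathbb{R}$ and $0<\epsilon<1$. Suppose that these data are rational, and that $N$ bounds their binary length and the degrees. Then the multilevel method, with suitable $x_0$ and $\nu$, decreases through upper solutions and returns $x$ with
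\[
q(\lambda)\le x\le q(\lambda+\epsilon)+\epsilon e
\]
in $N^{O(\log n)}$ bit operations.
\end{theorem}
\begin{proof}
By Cauchy's bound for roots, we can compute $\beta=2^{N^{O(1)}}$ with $\G(te)\ge e$ for all $t\ge\beta$. Put
\[
x_0=\beta e,\qquad \kappa=\frac{\epsilon}{2(1+\|A\|_\infty)},\qquad \nu=\frac{\epsilon^2\kappa^n}{2}.
\]
These numbers have length $N^{O(1)}$. Within the stated cost, Theorem \ref{general} gives $x>q(\lambda)$ with $\G(x)\le\nu e$.

For one of the $n+1$ numbers $\chi=\epsilon\kappa^j$, $0\le j\le n$, no component of $x$ lies in $(\kappa\chi,\chi]$. Put $y_i=x_i$ if $x_i>\chi$, and $y_i=0$ otherwise. If $y_i=0$, then $\G_i(y)\le0$. If $y_i>0$, then
\[
\G_i(y)\le\G_i(x)+\|A\|_\infty\kappa\chi\le\nu+\epsilon\chi/2\le\epsilon\chi\le\epsilon y_i .
\]
So $y$ is a lower solution for $\lambda+\epsilon$. Therefore $x\le y+\epsilon e\le q(\lambda+\epsilon)+\epsilon e$.
\end{proof}

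The theorem also controls the ordinary error for most $\lambda$. For $\lambda_1<\lambda_2$,
\[
\int_{\lambda_1}^{\lambda_2}e^T\bigl(q(\lambda+\epsilon)-q(\lambda)\bigr)\,d\lambda\le\epsilon\,e^Tq(\lambda_2+1).
\]
Hence \eqref{goal} implies $\|x-q(\lambda)\|_\infty\le2\sqrt\epsilon$ outside a subset of $[\lambda_1,\lambda_2]$ of measure at most $\sqrt\epsilon\,e^Tq(\lambda_2+1)$. For the existence threshold there is no exceptional set.

\begin{theorem}\label{threshold}
Let $A$, $f_i$, $\epsilon$ and $N$ be as in Theorem \ref{main}, and let $A$ be an irreducible Stieltjes matrix. Then
\[
\lambda_*=\inf\{\lambda:\ \eqref{eq0}\text{ has a positive solution}\}
\]
can be computed with absolute error at most $\epsilon$ in $N^{O(\log n)}$ bit operations.
\end{theorem}
\begin{proof}
For $\lambda>\mu$, small multiples of the positive eigenvector of $A$ are lower solutions. So $\lambda_*\le\mu$. Compute $c\ge1$, $c=2^{N^{O(1)}}$, with $f_i(t)/t\ge-c\min(t,1)$ for all $i$ and $t>0$. A positive solution $y$ satisfies $y^TF(y)\le(\lambda-\mu)y^Ty$, so $f_i(y_i)/y_i\le\lambda-\mu$ for some $i$. It follows that $\lambda_*\ge\mu-c$, and that $\|y\|_\infty\ge\epsilon/c$ if $\lambda\le\mu-\epsilon$.

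For $\lambda\le\mu-\epsilon$, apply Theorem \ref{main} with tolerance $\epsilon'=\epsilon/(2c)$. If $\|x\|_\infty\le\epsilon'$, then $q(\lambda)=0$ and $\lambda_*\ge\lambda$. Otherwise $q(\lambda+\epsilon')\ne0$ and $\lambda_*\le\lambda+\epsilon$. Compute a rational $\tilde\mu\in[\mu-2\epsilon,\mu-\epsilon]$, and bisect $[\tilde\mu-c,\tilde\mu]$ with this test. The current interval $[\lambda_1,\lambda_2]$ always satisfies $\lambda_1\le\lambda_*\le\lambda_2+2\epsilon$. After $N^{O(1)}$ tests the error is at most $3\epsilon$. Finally, replace $\epsilon$ by $\epsilon/3$.
\end{proof}

\section{Comparison with Newton-like Methods}
We report no numerical experiments. Instead we give a family of problems on which every iteration \eqref{like} is slow, however the matrices $D_k$ are chosen.

Let $l\ge2$ be even, and let $T$ be the Taylor polynomial of $t^{-1/2}$ at $t=1$ of degree $l$. Take $\lambda=2$, $\epsilon=2^{-l-2}$ and
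\begin{equation}\label{example}
A=\begin{pmatrix}2&-1\\-1&2+T(0)+2^{-l}\end{pmatrix},\qquad f_1(t)=t^2,\qquad f_2(t)=t\,(T(t)-T(0)).
\end{equation}
Then $A$ is an irreducible Stieltjes matrix, $\lambda>\mu$, and \eqref{growth} holds. By Theorem \ref{main}, the multilevel method reaches \eqref{goal} in $(\log(1/\epsilon))^{O(1)}$ bit operations.

\begin{theorem}\label{lower}
For \eqref{example}, consider any iteration \eqref{like} with nonnegative iterates, started from an upper solution whose second component is at least $3/2$. It needs at least $\epsilon^{-1/2}/128$ steps to satisfy \eqref{goal}.
\end{theorem}
\begin{proof}
The conditions on $D_k$ give $x_{k+1}\le x_k$ and
\[
\G\bigl(x_k+\omega(x_{k+1}-x_k)\bigr)\ge(1-\omega)\G(x_k)\ge0\qquad(0\le\omega\le1).
\]
So the polygon through the iterates consists of upper solutions. Write a point as $(y,t)$. Then
\[
\G_1=y^2-t,\qquad \G_2=t\,(T(t)+2^{-l})-y .
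\]
Since $l$ is even, Taylor's formula gives $0\le T(t)-t^{-1/2}\le(t-1)^{l+1}$ for $t\ge1$.

A nonnegative solution for $\lambda+\epsilon$ with $t\ge1$ would satisfy both $y\le\sqrt t+\epsilon$ and $y\ge\sqrt t+3\epsilon$. So there is none, and \eqref{goal} requires $t<1+\epsilon<5/4$. The polygon must therefore cross the strip $5/4\le t\le3/2$. Upper solutions in this strip satisfy
\[
0\le y-\sqrt t\le3\cdot2^{-l}.
\]
Along a segment in the strip on which $t$ changes by $\ell>0$, the function $y-\sqrt t$ has second derivative at least $1/8$ with respect to $t$. Comparing its values at the ends and at the midpoint gives $\ell^2/64\le3\cdot2^{-l}$. Thus $\ell\le16\cdot2^{-l/2}$, and at least $2^{l/2-6}=\epsilon^{-1/2}/128$ segments are needed.
\end{proof}

The starting vectors prescribed in \cite{guo} fall under this theorem. Their second component satisfies $f_2(t)/t>\lambda-\mu>0$. This forces $t>2$, because $T(t)\le T(0)$ on $[0,2]$.

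\section{Conclusions}
For componentwise polynomial nonlinearities satisfying \eqref{growth}, the maximal solution of \eqref{eq0} can be approximated in the sense of \eqref{goal} in quasi-polynomial time, without convexity or uniqueness. For irreducible Stieltjes matrices, the same holds for the threshold at which positive solutions appear. The factor $\log n$ in the exponent is the number of elimination levels. We do not know whether polynomial time is possible, or whether the method has a practical variant with the same guarantee.

\end{document}
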